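# A WORST-CASE POLYNOMIAL LOWER BOUND ON THE NUMBER OF ROW-CYCLIC JACOBI SWEEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Takagi factorization of a pseudo-covariance matrix can be computed by Jacobi rotations, like the symmetric Eigenvalue Decomposition (EVD). If the largest off-diagonal entry is always annihilated, the equivalent of $O(\log n)$ sweeps gives any inverse polynomial accuracy. In practice the entries are visited row by row, and a similar count is commonly assumed. We show that this fails in the worst case. For every large $n$ we construct a real positive definite $n\times n$ matrix, with condition number below 2, on which the row-cyclic algorithm stalls for $\Omega(n^{1/3}/\log^{2/3}n)$ sweeps. The off-diagonal norm decreases by an exponentially small fraction and stays above a fixed inverse power of $n$. The result concerns inner rotations in exact arithmetic, without thresholding or sorting. It holds on an open set of real symmetric matrices.

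## 1 INTRODUCTION

In the blind separation model $Y=MX+N$, with $n$ independent non-circular sources and circular noise, the pseudo-covariance of the prewhitened observations has the form
$$A=V\,\mathrm{diag}(\sigma_1,\dots,\sigma_n)\,V^T,\tag{1}$$
with $V$ unitary and $0\le\sigma_i\le1$. De Lathauwer and De Moor [2] proposed a Jacobi algorithm for this Takagi factorization. A step selects a *pivot* $(p,q)$ and replaces $A$ by $J^TAJ$, where $J$ is an *inner* rotation (angle at most $\pi/4$) that annihilates $a_{pq}$. A *sweep* consists of $n(n-1)/2$ steps.

Let $\mathrm{off}(A)$ be the Frobenius norm of the off-diagonal part. It is shown in [2] that choosing the largest pivot multiplies $\mathrm{off}(A)^2$ by at most $1-2/(n(n-1))$. Accuracy $\epsilon$ then takes $O(\log(n/\epsilon))$ sweeps. The authors add that a cyclic order is used in practice. We ask whether the standard *row-cyclic* order $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$ admits a comparable bound.

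It suffices to look at real positive definite matrices. For these, Eq. (14) of [2] requires $(\cos2\alpha,\sin2\alpha\cos\phi,\sin2\alpha\sin\phi)$ to be orthogonal to $(2a_{pq},a_{qq}-a_{pp},0)$ and $(0,0,a_{pp}+a_{qq})$. The rotation is therefore real, and it is unique if $a_{pp}\ne a_{qq}$. The algorithm is then the classical Jacobi method.

**Theorem 1** *There are absolute constants $c_0,C_0>0$ such that the following holds for all large $n$, with $K=\lfloor c_0n^{1/3}(\log n)^{-2/3}\rfloor$. There is a real symmetric $n\times n$ matrix $A_0$, with eigenvalues in $(1/2,1)$, for which the matrix $A_K$ obtained by $K$ exact row-cyclic sweeps with inner rotations satisfies:*

*(a) $\mathrm{off}(A_K)\ge(1-2^{-K})\,\mathrm{off}(A_0)\ge n^{-C_0}$;*

*(b) some eigenvalue of $A_0$ is at distance at least $n^{-C_0}$ from every diagonal entry of $A_K$.*

*Moreover, $a_{pp}\neq a_{qq}$ at every pivot, and (a) and (b) hold for every real symmetric initial matrix within Frobenius distance $2^{-n^3}$ of $A_0$.*

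Convergence of the row-cyclic method is due to Forsythe and Henrici [4]. Henrici and Zimmermann [8] bounded its contraction per sweep, by a factor exponentially close to 1. Convergence is ultimately quadratic under suitable conditions [7, 14]. For recent convergence results on cumulant tensors, see [10]. Uniformly random pivots give the greedy rate in expectation [3].

For cyclic methods, the usual estimate of $O(\log n)$ sweeps rests on heuristics and experiments of Brent and Luk [1], [5, §8.5]. Theorem 1 shows that, for the row-cyclic order, it is false as a worst-case statement. We know of no earlier superlogarithmic lower bound at inverse polynomial accuracy. A gap between cyclic and random orders is known for coordinate descent [13], where the iteration is linear.

It is not hard to find angles that keep off-diagonal mass away from the pivots. The difficulty is that the algorithm computes its own angles. A large rotation also separates two diagonal entries, which works against later large rotations. We force each required angle through the second-order effect of tiny entries in auxiliary rows. These entries must survive until they are needed, so the auxiliary rows are steered in the same way.

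Sections 2 and 3 describe the layout. Sections 4 and 5 solve a first- and a second-order model, and Section 6 turns the solution into an exact Jacobi trajectory. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $x_+=\max(x,0)$.

## 2 THE CYCLIC ORDER AS A NETWORK

We use the classical equivalence of pivot orders [6, 11, 12]. Jacobi steps on disjoint pairs commute. Hence two sequences encounter the same $2\times2$ blocks and give the same result if every index takes part in the same pivots in the same order. In a row-cyclic sweep, every index meets the others in increasing order.

Our indices are pairs (*site*, *label*), ordered lexicographically, with sites in $\{0,\dots,3m-1\}$. Not all pairs occur. The indices with a given label form a *group*. A pivot between sites $i$ and $j$ in sweep $\kappa\in\mathbb Z$ is assigned the *tick*
$$\tau=i+j+3m(\kappa-1).$$
We perform pivots by increasing tick. Within a tick we take those with $i=j$ first and then the others, each class by increasing sum of the two labels. Every index then meets its partners in the row-cyclic order.

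*The process* consists of all pivots with $0\le\tau\le T:=3m(K+1)$. It can be rearranged into some initial pivots, $K$ complete row-cyclic sweeps, and some final pivots.

At tick $\tau$, place site $i$ at the *node*
$$\mathrm{dist}(\tau-2i,\,6m\mathbb Z)\in\{0,\dots,3m\}.$$
Sites move at unit speed and are reflected at both ends. Between ticks, each of the $3m$ *links* joining consecutive nodes holds exactly one site. The active nodes at tick $\tau$ are those with the parity of $\tau$.

Pivots between different sites occur when these sites cross at an interior node. Pivots within one site occur when that site is at an end node.

A triple of sites $\{j,j+m,j+2m\}$, taken modulo $3m$, always has one site in each third of the line. Its sites cross every $m$ ticks, alternately at nodes $m$ and $2m$. The remaining site is then at $3m$ or $0$, respectively.

## 3 LAYOUT OF THE EXAMPLE

Take $m=16w$, with $w\ge2$ fixed below. At a crossing, a rotation with sine $s$ maps the entries of a vector on the incoming left and right links to those on the outgoing links by
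$$G_s=\begin{pmatrix}s&c\\c&-s\end{pmatrix},\qquad c=\sqrt{1-s^2}.$$
For $s=0$, each entry just travels with its site. The rotation is inner for $|s|\le3/5$.

Index links by their midpoints $z$. Let $u$ and $v$ be the vectors with entries $2^{-|z-z_0|}$ for $|z-z_0|\le w$ and zero elsewhere, with $z_0=22w+\frac12$ and $z_0=26w-\frac12$, respectively. Assign a sine to every interior node:

- $s=-3/5$ where $u$ or $v$ doubles from left to right;
- $s=3/5$ where $u$ or $v$ halves;
- $s=3/5$ at nodes $m$ and $2m$;
- $s=0$ elsewhere.

The gate $G_{-3/5}$ fixes $(1,2)^T$, and $G_{3/5}$ fixes $(2,1)^T$. Thus $u$ and $v$ are truncated bound states, of a kind familiar from quantum walks [9]. The matrix
$$\Pi=uv^T+vu^T\tag{2}$$
changes by $O(2^{-w})$ under the gates of one tick. Its $2\times2$ principal block at every interior node is zero. It will be the part of the matrix that the pivots miss.

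The *core* is the group with label 0. It contains all sites and carries $\Pi$.

For every tick $\tau^*\in[0,T]$ and every active interior node $x^*$, we add two groups $D^+$ and $D^-$, called *drivers*. If $x^*\le3m/2$, their *carrier* is the site passing $x^*$ leftward at tick $\tau^*$. Otherwise it is the site passing rightward. Each driver occupies the triple containing its carrier.

Let $t_D$, possibly negative, be the last tick before $\tau^*$ at which the carrier was at an end. It reaches the other end at $t_D+3m$, and
$$3m/2\le\tau^*-t_D<3m.\tag{3}$$
For the core $X$, put $t_X=T$.

Label the pairs of drivers in order of nonincreasing $t_D$. Give the $r$-th pair the *levels* $\lambda_{D^\pm}=\pm r$, and give the core level 0. Let $\Delta$ be the diagonal matrix of levels.

A pivot within a group $X$ is *prescribed* if its tick is at most $t_X$. It is meant to use the sine assigned to its node. Other pivots within a group are *free*. Pivots between groups are *cross pivots*. From now on, all prescribed pivots of one group in one tick count as a single step.

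With a large absolute constant $\gamma$, set
$$R=n^\gamma,\qquad\eta=R^{-30},\qquad\delta=R^{-6K-50},$$
$$w=\lceil(18K+110)\log_2R\rceil,\qquad a(\tau)=\delta R^{-\tau/m}.$$
The number of indices is $O(Km^2)=O(\gamma^2K^3\log^2n)$. It is at most $n$ if $c_0$ is small in terms of $\gamma$. The process then has at most $n^3$ steps.

We write $\lesssim$ for an inequality up to a factor $n^{C}$, with $C$ absolute and independent of $\gamma$ and $c_0$. Only finitely many such factors occur. We choose $\gamma$ so that $R^{1/2}$ exceeds twice each of them, and exceeds the constant $\Lambda$ below.

## 4 FIRST-ORDER ANALYSIS

Consider the block with rows in a group $X$ and columns in a driver $D$ of larger label, so that $t_X\ge t_D$. In the *first-order model*, prescribed rotations act on rows and columns, and a cross pivot sets its entry to zero. Nothing else changes the block. This is a Jacobi operator in the sense of [8].

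A trajectory of this model is called a *solution*. Its norm never increases. We extend the schedule to ticks outside $[0,T]$ when convenient.

Let $U_\tau$ be the orthogonal map that tick $\tau$ induces on vectors indexed by the links occupied by $X$. It applies the gates at prescribed pivots of $X$ and otherwise moves entries with their sites. Let $\chi_x$ be the projection on the links left of node $x$.

After a tick, split each column into a *left* and a *right part* at the node occupied by the column's site. In the next tick $\tau$, the group $X$ rotates before the interior cross pivots, and $D$ rotates after them. The cross pivot deletes the entry on the link that the column's site has just traversed. If that site arrives at $x$, then before the rotation of $D$,
$$\text{left}\mapsto\chi_xU_\tau\,\text{left},\qquad\text{right}\mapsto(1-\chi_x)U_\tau\,\text{right}.\tag{4}$$
This also holds at the ends. A rotation of $D$ mixes two columns at the same node. Left and right parts therefore evolve independently.

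We treat left parts. Reflection of the line gives the corresponding statements for right parts.

**Lemma 2** *On vectors left of $2m$, the product of the maps $\chi_{2m}U_\tau$ over $m$ or $2m$ consecutive ticks, all at most $t_X$, has an inverse of operator norm at most $(5/3)^8$. If $F$ is the product over $2m$ ticks following an even tick, the same holds for $\chi_mF\chi_m$ on vectors left of $m$.*

*Proof.* All these maps are square. During $m/4$ ticks, an entry that reaches node $2m$ has met only gates with $s=0$ on its way. It is reflected with a factor $3/5$. The product over this period is thus a diagonal matrix with entries $1$ or $3/5$, followed by an orthogonal map. This proves the first claim.

Let $U$ be the product of the $U_\tau$ without projections. Nothing can travel from the left of $m$ to $2m$ and back in the available time, so $\chi_mF\chi_m=\chi_mU\chi_m$. The two square diagonal blocks of an orthogonal matrix have the same smallest singular value. We may therefore consider $(1-\chi_m)U(1-\chi_m)$ instead.

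An entry that crosses $m$ leftward moves freely and does not return in time. Hence this block is the product of the maps $(1-\chi_m)U_\tau$, and the first argument applies. ∎

Suppose two sites of $D$ cross at node $m$ at a tick $\tau_1\le t_D$. The *data* of a solution after this tick are $(f,h)$. Here $h$ is the left part of the middle column, and $f$ is the part of the rightmost column left of $2m$.

**Lemma 3** *There are absolute constants $C_1,\Lambda\ge1$ such that:*

*(i) Any data at $\tau_1$ are attained by a solution that starts at any chosen earlier tick and has zero right parts. Its norm at tick $\tau$ is at most $C_1\Lambda^{(\tau_1-\tau)_+/m}(|f|+|h|)$, and it depends linearly on the data. If $h=0$, its leftmost column also vanishes after tick $\tau_1$.*

*(ii) A solution defined from tick $\tau_1-m$ on, with zero data at $\tau_1$, has zero left parts after tick $\tau_1+m$.*

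*Proof.* The rightmost site is at $2m$ at ticks $\tau_1\pm m$. In between, entries of its left part that cross $2m$ move freely to the right and are deleted. Thus $f$ evolves by $\chi_{2m}U_\tau$. The left part of the leftmost column is deleted when its site reaches 0, at $\tau_1+m$. This proves (ii).

Now let $(f,h)$ and $(f',h')$ be data $2m$ ticks apart, and put $s=3/5$, $c=4/5$. Write $F=F_2F_1$ for the two halves of this period.

In the first half, the middle site moves right at unit speed, so nothing is deleted from $h$. After the gate at $2m$, the middle and rightmost left parts are $F_1(sh+cf)$ and $F_1(ch-sf)$.

In the second half, the middle site moves left at unit speed. Entries deleted on its way could not have ended up left of $m$. At the next gate, the leftmost column has zero left part. Consequently,
$$f'=F(ch-sf),\qquad h'=-s\chi_mF(sh+cf),$$
and the new leftmost left part is $-ch'/s$. These equations are equivalent to
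$$\chi_mF\chi_m\,h=c\chi_mf'-h',\qquad f=(ch-F^{-1}f')/s.$$
By Lemma 2, the map between successive data has an inverse bounded by an absolute constant. Iterate this inverse, and run the model forward from the resulting data with all other entries zero. This proves (i). ∎

We enlarge $C_1$ as needed in the next two lemmas. The first says that the late effects of a perturbation can be cancelled by changing the initial block.

**Lemma 4** *Suppose a matrix $E$ is added to the block at a step of tick $\tau'$. There is a trajectory, linear in $E$, that otherwise follows the model, has norm at most $C_1\Lambda^{(\tau'-\tau)_+/m}|E|$ at tick $\tau$, and vanishes after tick $\tau'+9m$.*

*Proof.* Start with the trajectory that is zero before the addition. After $t_D$, columns no longer mix, and every site visits both ends within $6m$ ticks. By (4), this trajectory suffices if $\tau'\ge t_D-3m$.

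Otherwise choose a crossing of $D$ at node $m$ with $\tau_1\in(\tau'+m,\tau'+3m]$. Subtract the solution of Lemma 3(i) with the same data, and apply Lemma 3(ii). Do the same for the right parts. ∎

The second lemma delivers a chosen vector to a chosen pivot.

**Lemma 5** *Let $D$ be a driver for $(\tau^*,x^*)$, and let $X$ have a prescribed pivot there. For every vector $z$ supported on the two sites of that pivot, there is a solution, linear in $z$, such that:*

*(a) the carrier's column equals $z$ directly after the rotation of $X$ at tick $\tau^*$;*

*(b) after tick $t_D$ only this column can be nonzero, and it vanishes after its end-node pivot at tick $t_D+3m$;*

*(c) all cross pivots at ticks $t_D+m<\tau<\tau^*$ are zero;*

*(d) its norm at tick $\tau$ is at most $C_1\Lambda^{(\tau^*-\tau)_+/m}|z|$.*

*Proof.* Since $t_X\ge\tau^*>t_D$, the group $X$ has the smaller label. Suppose $x^*\le3m/2$; the other case is symmetric.

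Evolve $z$ backward by the maps $U_\tau^{-1}$ to the end of tick $t_D+m$. Its support spreads at speed at most one, so it stays left of the carrier. This gives (a) and (c), and produces a vector left of $2m$.

Invert another $m$ ticks by Lemma 2 to obtain a vector $f$. Apply Lemma 3(i) at $t_D$ with data $(f,0)$. This gives (d), and (b) follows from (4). ∎

## 5 SECOND-ORDER ANALYSIS

Consider a cross pivot between an index of $X$ and an index $r$ of a group $Y$. Let $z$ be the vector of entries coupling $X$ to $r$, and let $z'$ be $z$ with the pivot entry deleted. To second order, the Jacobi step adds
$$\frac{zz^T-z'z'^T}{\lambda_X-\lambda_Y}\tag{5}$$
to the diagonal block of $X$. The analogous term is added to the block of $Y$.

Take a prescribed pivot of $X$ at $(\tau^*,x^*)$. Let $j$ be the carrier's site and $i$ the other site. For a vector $y$ supported on $\{i,j\}$, apply Lemma 5 to the two drivers with
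$$z^\pm=|\lambda_X-\lambda_{D^\pm}|^{1/2}\left(\frac{y}{a(\tau^*)}\mp\frac{a(\tau^*)}2e_i\right).\tag{6}$$
We call these solutions *pulses*. Each block contains at most one pulse.

Since $\lambda_{D^-}<\lambda_X<\lambda_{D^+}$, the two cross pivots at $\tau^*$ together add
$$ye_i^T+e_iy^T\tag{7}$$
to the block of $X$. Afterwards the two columns agree, apart from their prefactors in (6). Their later contributions to $X$ cancel in pairs, and no rotation of $X$ separates the members of a pair. By Lemma 5(c) and (3), their earlier contributions occur at ticks at most $\tau^*-m/2$.

We seek matrices, indexed by the steps $k$ of the process, of the form
$$\hat A_k=\Delta+\eta\Pi+P_k+Q_k+B_k.\tag{8}$$
The matrix $\Pi$ is fixed in the link coordinates of the core. The matrix $P_k$ consists of all pulses. The matrix $Q_k$ has only blocks between groups, and $B_k$ has only blocks within groups. All are symmetric.

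Given symmetric *error matrices* $E_k$, we require the following:

- $Q_k$ follows the first-order model.
- $B_k$ is conjugated at prescribed steps. At a free pivot its pivot entry is deleted. At a cross pivot it receives the terms (5), computed from $P_k$ alone.
- After step $k$, the corresponding blocks of $E_k$ are added to $Q$ and $B$.

Put $g(\tau)=R^{-1}a(\tau)^2$. Each diagonal block of $B$ is fixed at one moment, its *anchor*. The core's anchor is the end of the process, with value zero. A driver's anchor is just before its free pivot at tick $t_D+m$, or the start of the process if that tick is negative. Its value there is $g(t_D)\,\mathrm{diag}(0,1,2)$.

A driver's own pivots occur at nodes $m$ and $2m$. By Lemma 5(b), the pulses serving them end $m$ ticks later, at an end node. Since end-node pivots come first in a tick, **all pulses serving a driver have vanished by its anchor**.

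We call the errors *admissible* if their entries are bounded by the following tolerances. In a block $(X,D)$, where $D$ has the larger label, the tolerance at tick $\tau$ is
$$\omega_D(\tau)=R^{-30}\min\{a(t_D)\Lambda^{(t_D-\tau)/m},\ R^3a(\tau)\}.$$
The first term is the minimum when $\tau\le t_D+3m$. In a diagonal block, the tolerance is $g(\tau)$ before the anchor. After the anchor of $D$ it is $R^{-31}a(t_D)^2$.

**Lemma 6** *For all admissible errors there is a trajectory (8), depending continuously on them, with the following properties.*

*(i) Directly after each prescribed rotation, before the error is added, its $2\times2$ pivot blocks in $B$ are diagonal, with entries differing by $g(\tau)$.*

*(ii) In a block $(X,D)$ at tick $\tau$,*
$$|P|\lesssim\min\{R^{3/2}a(\tau),\ R^{57/2}\omega_D(\tau)\},$$
$$|Q|\lesssim R^9\omega_D(\tau)\le R^{-18}a(\tau).$$
*If $\tau\le t_D+3m$, then $|Q|\lesssim\omega_D(\tau)$.*

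*(iii) Always $|B|\lesssim R^6\delta^2$. After the anchor of $D$, the off-diagonal entries of its block are $\lesssim R^{-31}a(t_D)^2$, and its diagonal entries differ by at least $g(t_D)/2$.*

*Proof.* Let $Q$ be the sum of the trajectories of Lemma 4. The function $\Lambda^{\tau/m}\omega_D(\tau)$ is nonincreasing, so $|Q|\lesssim\omega_D(\tau-9m)$. This gives the bounds on $Q$.

We choose the vectors $y$ by backward induction on their tick $\tau$, for all groups together. The induction hypothesis is $|y|\le a(\tau)^2$. Under it, a pulse for tick $\tau^*$ satisfies, at tick $\tau'$,
$$|P|\lesssim\Lambda^{(\tau^*-\tau')_+/m}a(\tau^*).\tag{9}$$

Consider a group $X$ before its anchor. Apart from (7) and the cancelling pairs, every term (5) that it receives at tick $\tau'$ comes from a pulse with $\tau^*\ge\tau'+m/2$. By (3), this includes the pulses for which $X$ is itself the driver. By (9), each such term is $\lesssim g(\tau')$. The errors satisfy the same bound.

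Fix a prescribed step of $X$ at tick $\tau$. Its block is already known just before its next prescribed step, or at its anchor. Subtract the intervening errors and the terms just described, and call the result $Z$. These terms involve only pulses already chosen. The block directly after the rotation must be $Z$ minus the terms (7).

At each pivot $\{i,j\}$ of the step, choose
$$y_j=Z_{ij},\qquad y_i=\tfrac12\big(Z_{ii}-Z_{jj}-g(\tau)\big).$$
The pivot block becomes $\mathrm{diag}(Z_{jj}+g(\tau),Z_{jj})$, which proves (i). Now undo the rotation.

To bound the result, let $N(Z)=\max_i|Z_{ii}|+\mathrm{off}(Z)$. Undoing the rotation preserves the Frobenius norm of the off-diagonal entries outside the pivot blocks. Each pivot block is within $g(\tau)$ of $Z_{jj}$ times the identity. The new value of $N$ is therefore at most $N(Z)+2ng(\tau)$.

Thus $N$ grows only additively in backward time. Summing from the anchor gives $N(Z)\lesssim g(\tau)$. Hence $|y|\lesssim R^{-1}a(\tau)^2$, which closes the induction. All choices are continuous in the errors.

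The bounds on $P$ follow from (3) and (9), since pulses vanish after $t_D+3m$.

After the anchor of $D$, define its block by forward recursion. Only pulses for which $D$ is the driver remain attached to it. They occupy a single column, so their terms (5) in the block of $D$ are diagonal and $\lesssim R^{-3}a(t_D)^2$. Off-diagonal entries come only from the errors. This proves the second assertion of (iii).

The first follows from these estimates, the bound on $P$, and $a(t_D)\le R^3\delta$. ∎

## 6 AN EXACT TRAJECTORY

Let $\mathcal J_k$ be the prescribed rotation if step $k$ is prescribed, and the exact Jacobi step otherwise. For admissible errors, define
$$E'_k=\mathcal J_k(\hat A_k)-(\hat A_{k+1}-E_k).\tag{10}$$
This is the discrepancy between $\mathcal J_k$ and the model step. It depends continuously on the errors, since the diagonal entries at every cross or free pivot are distinct. We show that every entry of $E'_k$ is $\lesssim R^{-1/2}$ times its tolerance.

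*Prescribed steps.* The only discrepancy comes from $\Pi$. It is $O(2^{-w})$, and $2^{-w}\le R^{-3}g(T)$.

*Free pivots.* By Lemma 6(iii), the angle is $\lesssim R^{-30}$. In the driver's diagonal block, the discrepancy is at most a constant times the angle times the off-diagonal entries. This is $\lesssim R^{-30}$ times the tolerance. In any block $(X,D)$, Lemma 6(ii) bounds the discrepancy by
$$\lesssim R^{-30}(|P|+|Q|)\lesssim R^{-3/2}\omega_D(\tau).$$

*Cross pivots.* Put $\varepsilon=R^3\delta$, so that $|P|,|Q|\lesssim\varepsilon$ and $|B|\lesssim\varepsilon^2$. Levels differ by at least 1, and $\Pi$ has zero diagonal. The angle is therefore the pivot divided by the level difference, up to an error $\lesssim\varepsilon^3$. Expanding the rotation leaves three kinds of discrepancy.

1. There are terms $\lesssim\varepsilon^2$ between groups and $\lesssim\varepsilon^3$ within groups. The tolerances are at least $R^{-30}a(T)$ and $R^{-31}a(T)^2$, respectively. The two ratios are $R^{-3K-11}$ and $R^{-4}$.

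2. If one group is the core, there are terms containing $\eta\Pi$. In the block containing the pivot they are $\lesssim\eta(|P|+|Q|)\lesssim R^{-3/2}\omega_D(\tau)$. In the core they are $\lesssim\eta(|P|+|Q|)^2\lesssim R^{-26}g(\tau)$.

3. The model computes (5) from $P$ instead of $P+Q$. The difference is $\lesssim|P||Q|+|Q|^2$, with norms taken in the block containing the pivot. Before a group's anchor this is $\lesssim R^{-15}g(\tau)$.

   After the anchor of $D$, we have $|Q|^2\lesssim R^{-36}a(t_D)^2$. Moreover, $P$ can be nonzero only if $D$ is its driver and $\tau\le t_D+3m$. In that case $|P|\lesssim R^{-3/2}a(t_D)$ and $|Q|\lesssim R^{-30}a(t_D)$. The product is $\lesssim R^{-1/2}$ times the tolerance.

Hence (10) maps the compact convex set of admissible errors continuously into itself. By Brouwer's theorem it has a fixed point, for which
$$\hat A_{k+1}=\mathcal J_k(\hat A_k)\quad\text{for all }k.$$

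The pivot blocks of $\Pi$ vanish. By Lemma 6(i), each prescribed rotation therefore annihilates its pivot. Before that rotation, the two diagonal entries differ by $(c^2-s^2)g(\tau)\ge7g(\tau)/25$. So it is the unique inner Jacobi rotation, and the whole sequence is an exact Jacobi trajectory.

*Proof of Theorem 1.* Throughout the process,
$$|\hat A_k-\Delta-\eta\Pi|\lesssim\varepsilon=R^{-6K-17}\eta.\tag{11}$$
Rearrange the process as in Section 2. Let $A_0$ and $A_K$ be the matrices before and after its $K$ complete sweeps. Their off-diagonal norms lie between those at the start and the end of the process. By (11), both are at least $\eta$, and
$$\mathrm{off}(A_K)\ge(1-2^{-K-1})\,\mathrm{off}(A_0).$$

The matrix $\Delta+\eta\Pi$ has the eigenvalue $\eta|u||v|\in[\eta,2\eta]$. By (11) and Weyl's inequality, $A_0$ has an eigenvalue within $\eta/4$ of it. Every diagonal entry of $A_K$ occurs during the process, and is thus within $\eta/4$ of an integer. This eigenvalue is therefore at distance at least $\eta/2$ from all of them.

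Append uncoupled indices with new integer levels, of modulus at most $n$, until the size is $n$. Replace each matrix $A$ by $\frac34I+A/(8n)$. Neither operation changes the existing rotations. The eigenvalues now lie in $(1/2,1)$, and (a) and (b) hold with a margin for $C_0=30\gamma+2$.

At every pivot, the diagonal entries differ by at least $R^{-O(K)}$. Each Jacobi step is therefore Lipschitz with constant $R^{O(K)}$ on a ball of radius $R^{-O(K)}$. Over $K$ sweeps, perturbations are amplified by at most $R^{O(K^2n^2)}=2^{o(n^3)}$. This proves the last assertion. ∎

## 7 CONSEQUENCES

The matrix $A_0$ has the form (1), so it is a possible prewhitened pseudo-covariance. By the last assertion of Theorem 1, it can be given rational entries with $O(n^3)$ bits.

The theorem applies to the Takagi algorithm of [2] and to the symmetric and Hermitian EVD. By Section 2, it also applies to the column-cyclic order. The one-sided Jacobi algorithm for the singular value decomposition of $A_0^{1/2}$, with inner rotations in the same order, has the same iterates as its Gram matrices.

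**Corollary 7** *For every sufficiently small $\epsilon>0$ there is a positive definite matrix of spectral norm below 1 on which the exact row-cyclic algorithm with inner rotations needs at least $\epsilon^{-1/(4C_0)}$ sweeps to reach $\mathrm{off}(A)\le\epsilon$. No bound on the number of sweeps that is polynomial in $\log n$ and $\log(1/\epsilon)$ is valid.*

*Proof.* Apply Theorem 1 with the largest $n$ for which $n^{-C_0}>\epsilon$. ∎

On the matrices of Theorem 1, accuracy below $n^{-C_0}$ takes $O(n^2\log n)$ greedy steps, but $\Omega(n^{7/3}/\log^{2/3}n)$ row-cyclic steps.

## 8 CONCLUSION

Replacing greedy pivoting by the row-cyclic order can increase the number of Jacobi steps by a polynomial factor, even for well-conditioned real matrices. The rotations needed to protect off-diagonal mass can be encoded in the initial matrix.

This is a worst-case result. The examples use entries far below standard machine precision. The proof does not cover random matrices, or variants that skip small pivots or sort the diagonal. We do not know whether the exponent $1/3$ is optimal, or whether a polynomial number of row-cyclic sweeps always suffices.
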